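# The gating network determines the computational cost of feature selection in sparse mixture-of-experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations a polynomial-time method needs to fit a sparse Gaussian mixture-of-experts model with $p$ Gaussian features, where $p$ may far exceed the sample size. Suppose each expert uses $s$ features and the gating network uses $s_*$. We attach to the gate an exponent $d$ and show that the answer, for the least favourable experts, is governed by $N=s_*+s\min(s,s_*^{d})$. From $CN\log p$ observations, a polynomial-time method recovers the number of experts, attains the minimax estimation rate and, under a minimum-signal condition, selects all active sets exactly. It needs neither a starting value nor the covariance of the features. For almost every gate of each rank, we prove statistical-query and low-degree lower bounds that match up to logarithmic factors when $s$ is polynomially smaller than $\sqrt p$. Gates of full rank have $d=1$, so a sparse gate lowers the $s^2$ barrier known for mixtures of regressions to $ss_*$.

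*Keywords:* Mixture-of-experts; Variable selection; Computational lower bounds

## 1. Introduction

In sparse linear regression, a convex program can estimate $s$ non-zero coefficients among $p$ from about $s\log p$ observations, and no method does much better. Less is known when the population consists of unobserved groups. Mixture-of-experts (MOE) models (Jacobs et al., 1991) describe such data by $K$ regressions, called experts, and a gating network that chooses among them. Feature selection then has two parts: finding the features used by each expert, and finding those used by the gate.

Khalili, Yang and Da (2025) formulated this problem with a group-sparse gate. For known $K$ and overall sparsity $s_n$, they showed that a penalized likelihood has a local maximizer with the oracle property when $s_np=o(n)$ and $s_n^5=o(n)$. They left open guarantees for their algorithm, larger dimensions, minimax rates, and the simultaneous estimation of $K$. Behind these questions lies a single one: *from how many observations can a sparse MOE be fitted by a feasible method?*

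Existing theory answers parts of it. Städler et al. (2010) and Nguyen et al. (2020) allow $p\gg n$, but study global optima of non-convex criteria. High-dimensional EM algorithms for mixtures of regressions have been analysed from a good starting value (Wang et al., 2014; Yi and Caramanis, 2015; Zhang et al., 2020; Wang et al., 2023). Khalili et al. (2026) treat such mixtures with overspecified $K$ and fixed $p$. Global guarantees for MOEs concern models without sparsity, for example with a gate orthogonal to the experts (Makkuva et al., 2019) or with well-separated clusters of features (Candocia et al., 2026).

There is also a known obstacle. For a symmetric mixture of two sparse regressions, efficient methods appear to need $s^2$ observations (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). Since a gate adds parameters, one might expect MOEs to be at least as hard.

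In this paper we show that a sparse gate makes the problem easier, and we determine by how much. Without limits on computation, the required sample size is of order $(s+s_*)\log p$. For efficient methods it is, up to logarithmic factors,

$$N=s_*+s\min\{s,\ s_*^{\,d}\},\tag{1}$$

where $d$ depends only on the gate and $s_*^\infty=\infty$. The upper bound holds for every gate, uniformly over separated experts. The lower bound holds in the statistical-query and low-degree frameworks for regular gates, which include almost every gate of each rank.

| Gate slopes | Exponent $d$ | $N-s_*$ |
|---|---|---|
| of full rank $K-1$ | $1$ | $s\min(s,s_*)$ |
| generic, of rank $r$ | $\min\{j:\binom{r+j}{r}\ge K\}$ | $s\min(s,s_*^d)$ |
| distinct, of rank one | $K-1$ | $s\min(s,s_*^{K-1})$ |
| two are equal, as in mixtures of regressions | $\infty$ | $s^2$ |

Several of our tools are borrowed. Growing a subspace from conditional moments is due to Chen and Meka (2020), Diakonikolas et al. (2025) and Damian et al. (2025), and the first of these also exploits the tail of the response. Powers and products of sparsities occur in sparse single-index models (Chen et al., 2026) and sparse canonical correlation (Gao et al., 2017). Our refinement steps adapt Balakrishnan et al. (2017), Yi and Caramanis (2015) and Zhang (2013). The new ingredients are the gate exponent, a rigidity result showing which moments of an MOE cannot all vanish (Lemma 1), and a construction of least favourable experts for a given gate.

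Section 2 defines the model and the exponent. Section 3 describes the method, Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Sparse mixture-of-experts and the exponent of a gate

Let $x\sim N(0,\Sigma)$ in $\mathbb R^p$. Given $x$, the response $Y$ has density

$$f(y;x,\theta)=\sum_{k=1}^K g_k\,h(y;\eta_k,\phi_k),\qquad g_k=\frac{e^{w_k}}{\sum_l e^{w_l}}.\tag{2}$$

Here $h(\cdot;\eta,\phi)$ is the normal density with mean $\eta$ and variance $\phi$, and

$$\eta_k=\beta_{0k}+\beta_k^\top x,\qquad w_k=\alpha_{0k}+\alpha_k^\top x,\qquad w_K=0.$$

The vector $\theta$ collects all intercepts, slopes and variances. Relabelling the experts includes subtracting the new last logit. Norms are Euclidean or Frobenius unless marked otherwise.

Put $m=2K-1$ and $\Gamma=(\beta_1,\dots,\beta_K,\alpha_1,\dots,\alpha_{K-1})\in\mathbb R^{p\times m}$, with rows $\Gamma_j$. Following Khalili et al. (2025), write $\alpha_{\cdot j}=(\alpha_{1j},\dots,\alpha_{K-1,j})$ and define the active sets

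$$A_k=\{j:\beta_{kj}\ne0\},\qquad A^*=\{j:\alpha_{\cdot j}\neq0\}.$$

For $B\ge1$, let $\mathcal M(B)$ be the set of parameters with $K\le B$ experts such that $\|\theta\|\le B$ under every labelling, all $\phi_k\ge1/B$, and the vectors $(\beta_{0k},\beta_k,\phi_k)$ are at mutual distance at least $1/B$.

The logits $(w_1,\dots,w_{K-1})$ have a Gaussian law $N(a,\Omega)$. We call $(K,a,\Omega)$ the *type* of the gate, and $r=\operatorname{rank}\Omega$ its *rank*. The type does not reveal which features the gate uses. We may write $w_k=a_k+\omega_k^\top Z$ with $Z\sim N(0,I_r)$, $a_K=0$ and $\omega_K=0$.

**Definition 1.** Let $\mathcal N_j$ be the space of $b\in\mathbb R^K$ such that

$$E\Big\{q(w)\sum_k b_kg_k\Big\}=0\quad\text{for all polynomials }q\text{ of degree at most }j.$$

The *exponent* of the gate is the least $d\ge1$ with $\mathcal N_d=\{0\}$, or $\infty$ if there is none. A gate with $K\ge2$ is *regular* if $d=\infty$, or if $\mathcal N_{d-1}$ contains a vector with $K$ distinct entries.

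**Proposition 1.** *Let $K\ge2$.*

*(i) $d=\infty$ if and only if $\alpha_k=\alpha_l$ for some $k\ne l$.*

*(ii) If $r=K-1$, then $d=1$ and the gate is regular.*

*(iii) If $r=1$ and the slopes $\alpha_k$ are distinct, then $d=K-1$.*

*(iv) For each $1\le r\le K-1$ and Lebesgue-almost every $(a,\omega)$, the gate is regular and $d=\min\{j:\binom{r+j}{r}\ge K\}$.*

To see why $d$ matters, take $\Sigma=I$ and $\beta_k=b_kv$, with $v$ orthogonal to the gate slopes. Let $v$ and the gate slopes be spread evenly over their supports. The moment matrix $vv^\top$ has entries of size $1/s$, which take $s^2$ observations to detect. The regression function also contains $(v^\top x)\sum_kb_kg_k$. This term produces a non-zero mixed moment that involves $v$ once and the gate at most $d$ times. Its entries are at least of order $(ss_*^d)^{-1/2}$. The main task is to prove that no configuration of experts is worse than this one.

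## 3. Simultaneous estimation and feature selection

Let $s,s_*\ge1$ bound the sizes of the $A_k$ and of $A^*$. Put

$$\lambda_n=\sqrt{\log p/n},\qquad \varepsilon_n=\lambda_n\sqrt{s+s_*}.$$

Let $D=d+1$ if $d<\infty$, and $D=2$ otherwise. We split the sample into five equal parts, one for each of Steps 1–3 and two for Step 4. The tuning constants are fixed in the Appendix.

For centred jointly Gaussian variables, the Wick product ${:}z_1\cdots z_j{:}$ is the ordinary product minus its projection on polynomials of lower degree. It is multilinear. We write $H_j(z)$ for the order-$j$ tensor of Wick products of the coordinates of $z$.

**Step 1 (subspace search).** Grow a tree of subspaces of bounded depth from the root $\{0\}$, with a fresh batch of data at each level. At a node $U$, let $Q$ be the orthogonal projection on $U^\perp$. Consider the functions

$$T=\cos(tY+\xi^\top x)\quad\text{and}\quad T=\sin(tY+\xi^\top x),$$

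with $(t,\xi)$ in a finite net of $\{|t|\le R,\ \xi\in U,\ \|\xi\|\le R\}$. For each $T$ and $1\le j\le D$, form an entrywise estimate $\widehat M$ of $M=E\{T\,H_j(Qx)\}$. Then find a tensor $\widetilde M$ satisfying the convex constraints

$$Q^{\otimes j}\widetilde M=\widetilde M,\qquad\|\widetilde M\|\le 2C_1,\qquad\|\widetilde M-\widehat M\|_\infty\le2C_2\lambda_n.\tag{3}$$

Reshape $\widetilde M$ as a $p\times p^{j-1}$ matrix. Each left singular vector $e$ whose singular value is at least $c_1/(2B)$ gives a child $U\oplus\mathbb Re$.

**Step 2 (number of experts).** For each node $U$, take a $\delta$-net of those parameters in $\mathcal M(2B)$ whose slopes lie in $U$. Let $\theta^{(0)}$ be the candidate with the largest likelihood, and $\widehat K$ its number of experts.

**Step 3 (estimation).** On fresh batches of geometrically increasing sizes $n_1,\dots,n_J$, iterate

$$\theta^{(i)}=\mathcal S_{\varsigma\mu_i}\big\{\theta^{(i-1)}+\varsigma\nabla l_i(\theta^{(i-1)})\big\},\qquad\mu_i=C_3\sqrt{\log p/n_i}.\tag{4}$$

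Here $l_i$ is the average log-likelihood of batch $i$ and $\varsigma$ is a step size. The operator $\mathcal S_\mu$ soft-thresholds at level $\mu$, treating each $\alpha_{\cdot j}$ as one block and every other coordinate as its own block. This is a proximal-gradient EM update of the kind used by Khalili et al. (2025). Put $\widehat\theta=\theta^{(J)}$.

**Step 4 (selection).** Let $\psi(y,\zeta)$ be the gradient of $\log f$ with respect to $\zeta=\Gamma^\top x$, with the intercepts and variances of $\widehat\theta$. Put $\widehat\zeta=\widehat\Gamma^\top x$. On one part of the data, compute a median-of-means estimate $\widehat H$ of $H=-E\,\partial_\zeta\psi(Y,\widehat\zeta)$.

On the other part, whose size we again denote by $n$, let $X$ be the design matrix. Let $\widetilde Y$ have rows $\widehat\zeta^\top+\psi(Y,\widehat\zeta)^\top\widehat H^{-1}$. Starting from $F_0=\emptyset$, repeat the following $\lceil\log_2p\rceil+2$ times:

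$$G^{(i+1)}\in\arg\min_G\ \frac1{2n}\|\widetilde Y-XG\|^2+C_4\lambda_n\sum_{j\notin F_i}\|G_j\|,\qquad F_{i+1}=\{j:\|G^{(i+1)}_j\|>C_5\lambda_n\}.\tag{5}$$

Call the result $\widehat G$. Put $j$ in $\widehat A_k$ if $|\widehat G_{jk}|>C_6(\lambda_n+\varepsilon_n\|\widehat G_j\|)$. Put $j$ in $\widehat A^*$ if the last $\widehat K-1$ entries of $\widehat G_j$ have norm above the same level.

## 4. Large-sample study

Let $\theta_0$ be the true parameter. We use the following conditions.

$\mathcal C_1$. The eigenvalues of $\Sigma$ lie in $[1/B,B]$.

$\mathcal C_2$. $\theta_0\in\mathcal M(B)$, $\max_k|A_k|\le s$ and $|A^*|\le s_*$.

$\mathcal C_3$. The type of the gate lies in a compact set $\mathcal G$ of types, all with exponent at most $d\in\{1,2,\dots,\infty\}$.

For example, $d=1$ is allowed whenever the eigenvalues of $\Omega$ are bounded away from zero, and $d=\infty$ allows every gate. The active sets may overlap, the slopes may be linearly dependent, and the separation of the experts may be small relative to the noise.

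Constants $c,C$ and the tuning constants depend only on $(B,\mathcal G,d)$. The method uses these quantities and the bounds $s,s_*$. It is not given $K$, $\Sigma$ or the true type. We count singular value decompositions and convex programs of polynomial size as polynomial-time operations. Throughout, $n\le e^p$.

### 4.1. Estimation and selection

**Theorem 1.** *Assume $\mathcal C_1$–$\mathcal C_3$ and define $N$ by (1). There is a constant $C$ such that, if $n\ge CN\log p$, Steps 1–4 run in time polynomial in $(n,p)$ and the following hold with probability at least $1-C/p$, after relabelling $\theta_0$.*

*(i) $\widehat K=K$.*

*(ii) $\|\widehat\theta-\theta_0\|\le C\sqrt{(s+s_*)\log p/n}$.*

*(iii) $\widehat A_k=A_k$ for all $k$ and $\widehat A^*=A^*$, provided every non-zero $|\beta_{kj}|$ and $\|\alpha_{\cdot j}\|$ is at least*

$$C(\lambda_n+\varepsilon_n\|\Gamma_j\|).\tag{6}$$

The first term of (6) is the usual minimum-signal level. The second only prevents a coefficient from being negligible beside another coefficient of the same feature.

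The next result describes what is possible with unlimited computation. For a fixed type $\mathfrak g$, let $\Theta(\mathfrak g)$ be the models of that type with $\Sigma=I$ that satisfy $\mathcal C_2$. In all lower bounds, $B$ is a sufficiently large constant depending on $\mathfrak g$.

**Theorem 2.** *(i) If Step 1 is replaced by a list of all coordinate subspaces of dimension at most $Bs+s_*$, conclusions (i)–(iii) of Theorem 1 hold for $n\ge C(s+s_*)\log p$.*

*(ii) Let $\mathfrak g$ have rank $r\ge1$, and let $s\le\sqrt p$, $r<s_*\le\sqrt p$ and $p\ge C$. For every estimator there is a model in $\Theta(\mathfrak g)$ under which its error, minimized over labellings, exceeds $c\min(1,\varepsilon_n)$ with probability at least $1/2$.*

Thus the rate in Theorem 1 is minimax. Moreover, if the gate has distinct slopes and uses a bounded number of features, polynomial time costs only a constant factor in sample size.

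### 4.2. Computational limits

A *statistical-query algorithm with sample parameter $n$* (Feldman et al., 2017) adaptively chooses functions $q(x,y)\in[0,1]$. For each, it receives a number within

$$\max\Big\{1/n,\ \sqrt{Eq\,(1-Eq)/n}\Big\}$$

of $Eq$. This is the standard model for methods that use the data through averages, such as EM, gradient and moment methods.

**Theorem 3.** *Fix a regular type $\mathfrak g$ of rank $r$ and exponent $d$, and fix $\nu>0$. Let $s\le p^{1/2-\nu}$, $s_*\ge r$ and $N_0=s\min(s,s_*^d)$. There are a prior $\pi$ on $\Theta(\mathfrak g)$ and an MOE $P_0$ with fewer experts and no expert features such that the following hold as $p\to\infty$.*

*(i) Let $t\ge4/\nu$ be an integer and $n\le cN_0/t^D$. Suppose a statistical-query algorithm with sample parameter $n$ makes at most $p^{\nu t/4}$ queries and outputs at most $\sqrt p$ features. There are valid answers for which, with probability $1-o(1)$ over $\theta\sim\pi$, the output contains no element of $A_1\cup\dots\cup A_K$.*

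*(ii) If $n\le cN_0/\Delta^D$, every polynomial $F$ of degree at most $\Delta$ in the $n$ observations satisfies*

$$|E_{\theta\sim\pi}E_\theta F-E_0F|^2\le Cp^{-\nu}\operatorname{Var}_0F.$$

In particular, when $n=o(N_0)$, polynomially many queries do not find a single expert feature. Yet the models in the prior satisfy (6) once $n\ge C(s+s_*)\log p$, so exhaustive search selects all their features correctly.

Since $N=N_0+s_*$, Theorems 2 and 3 account for both terms of (1). For constant gates, Theorem 3 gives the $s^2$ barrier of the papers cited in Section 1. To our knowledge, the cases $d<\infty$ are new.

## 5. Discussion

Group sparsity of the gate was proposed to make MOEs easier to interpret. Our results show that it also controls their computational cost. When $s_*\le s$, efficient methods need about $\min(s,s_*^d)$ times as many observations as exhaustive search. A gate of low rank has fewer free parameters than a gate of full rank, but it can be much more costly.

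The results have several limits. The features and experts are Gaussian, and the constants come from compactness, so the method establishes a threshold and is not offered as software. We do not prove that EM alone converges from an arbitrary start. Theorem 3 concerns the least favourable experts and two restricted models of computation, and it matches Theorem 1 only up to logarithmic factors. The exact threshold remains open for non-regular gates, where our hard instance would contain identical experts, and for $s\ge\sqrt p$.

## Appendix. Proofs

We use three facts repeatedly.

**(F1)** For distinct pairs $(\eta_k,\phi_k)$, the functions $t\mapsto e^{t\eta_k+t^2\phi_k/2}$ are linearly independent over the polynomials. This follows by comparing their growth as $t\to\infty$.

**(F2)** The population quantities below are expectations of continuous, polynomially bounded functions of the variances and of a Gaussian vector of bounded dimension. Along any sequence of models, even with varying $p$, we can pass to a subsequence on which $K$ is constant and the relevant means, covariances and variances converge. The expectations then converge too. Separation gives $E(\eta_k-\eta_l)^2+(\phi_k-\phi_l)^2\ge c$, so the limiting pairs $(\eta_k,\phi_k)$ are almost surely distinct.

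**(F3)** For fixed $A$ and $n\ge C\log p$, a mean can be estimated within $C\lambda_n$ with probability $1-p^{-A}$. The median of means does this when the variance is bounded. The sample mean does it for uniformly sub-exponential variables, by Bernstein's inequality.

### A.1. Proof of Proposition 1

Polynomials of degree at most $j$ in $w$ and in $Z$ form the same space. It has dimension $\binom{r+j}{r}$, so $\mathcal N_j=\{0\}$ requires $\binom{r+j}{r}\ge K$. Gaussian integration by parts gives

$$E(Zg_k)=\sum_lE(g_kg_l)(\omega_k-\omega_l).\tag{A.1}$$

(i) If $\omega_k=\omega_l$, then $g_k$ and $g_l$ are proportional and $d=\infty$. Otherwise the $g_k$ are linearly independent. Polynomials are dense in Gaussian $L^2$, so the decreasing spaces $\mathcal N_j$ reach $\{0\}$.

(ii) Let $b\in\mathcal N_1$, and choose $v$ with $v^\top\omega_k=b_k-b_K$ for all $k$. By (A.1),

$$0=E\Big(v^\top Z\sum_kb_kg_k\Big)=\sum_{k<l}E(g_kg_l)(b_k-b_l)^2.$$

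So $b$ is constant, and $b\in\mathcal N_0$ forces $b=0$. The vector $b_k=k-\sum_ll\,Eg_l$ shows regularity.

(iii) A non-zero combination of $K$ distinct real exponentials has at most $K-1$ zeros. For $b\ne0$, some polynomial of degree at most $K-1$ therefore has the same sign as $\sum_kb_kg_k$ almost everywhere. Hence $\mathcal N_{K-1}=\{0\}$. The dimension count gives $d\ge K-1$.

(iv) Let $d_0$ be the claimed value and $k_0=\binom{r+d_0-1}{r}<K$. Regard $g_k$ as a function of $Z$, and let $M_j(\epsilon)$ be the matrix with entries $E\{(\partial^\mu g_k)(\epsilon Z)\}$, where $|\mu|\le j$ and $k\le K$. By integration by parts, its kernel is the space $\mathcal N_j$ of the gate $(a,\epsilon\omega)$. It suffices to show that

- $M_{d_0}(\epsilon)$ has rank $K$, and
- for each $k\ne l$, $M_{d_0-1}(\epsilon)$ with the row $e_k-e_l$ appended has rank $k_0+1$.

Indeed, the second property says that $\mathcal N_{d_0-1}$ lies in none of the hyperplanes $\{b_k=b_l\}$.

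The entries are integrals of bounded functions against the $N(0,\epsilon^2I)$ density, so they are analytic in $\epsilon>0$. They are continuous at $0$. By Leibniz's rule, $M_j(0)$ is an invertible triangular matrix times $(e^{a_k}\omega_k^\mu)_{\mu,k}$.

For almost every $\omega$, the matrix $(\omega_k^\mu)_{|\mu|\le d_0}$ has rank $K$, and any $k_0$ columns of $(\omega_k^\mu)_{|\mu|<d_0}$ are independent. The normalization $\omega_K=0$ is harmless, because these properties are invariant under translation. The latter matrix then has a null vector $z$ with $z_k\ne0$, and $e^{-a_k}z_k\ne e^{-a_l}z_l$ for almost every $a$.

So both rank properties hold at $\epsilon=0$ for almost every $(a,\omega)$. By analyticity they hold for all but countably many $\epsilon>0$. Fubini's theorem completes the proof. ∎

### A.2. Moments that cannot all vanish

We call the following tuples of columns of $\Gamma$ *admissible*:

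- every single column;
- in **Case I**, where $s_*^d\ge s$, every pair $(\beta_k,\beta_l)$;
- in **Case II**, where $s_*^d<s$, every pair $(\alpha_k,\alpha_l)$ and every tuple $(\beta_k,\alpha_{l_1},\dots,\alpha_{l_j})$ with $j\le d$.

An admissible tuple has length at most $D$, and the product of its support sizes is at most $N$. Hence

$$\|\gamma_1\otimes\dots\otimes\gamma_j\|_1\le B^D\sqrt N.\tag{A.2}$$

In the next lemma, $u$ represents the part of the linear predictors that is already known, and $\bar\Gamma^\top Z$ the remainder.

**Lemma 1.** *Let $u\in\mathbb R^m$ be centred Gaussian and let $Z$ be an independent standard Gaussian vector. Let $Y$ follow (2) with $\Gamma^\top x$ replaced by $u+\bar\Gamma^\top Z$. Suppose that the gate has exponent at most $d$ and that the pairs $(\eta_k,\phi_k)$ are almost surely distinct. If*

$$E\big\{e^{\mathrm i(tY+\xi^\top u)}\,{:}(\bar\gamma_1^\top Z)\cdots(\bar\gamma_j^\top Z){:}\big\}=0$$

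*for all real $t,\xi$ and all admissible tuples of columns of $\bar\Gamma$, then $\bar\Gamma=0$.*

**Proof.** Write $\bar\beta_k,\bar\alpha_k$ for the columns, with $\bar\alpha_K=0$. Let $V=\operatorname{span}\{\bar\beta_k\}$ and $W=\operatorname{span}\{\bar\alpha_k\}$. Let $\mathcal Q$ be the finite-dimensional span of the admissible Wick products.

By uniqueness of Fourier transforms, $E\{e^{\mathrm itY}q(Z)\mid u\}=0$ almost surely for $q\in\mathcal Q$ and rational $t$. This expression is entire in $t$. Put $m_k=\beta_{0k}+u_k$ and $v_k=\phi_k+\|\bar\beta_k\|^2$, and regard $g_k$ as a function of $Z$ for fixed $u$. A Gaussian shift gives, for almost every $u$, all real $t$ and all $q\in\mathcal Q$,

$$0=E\{e^{tY}q(Z)\mid u\}=\sum_ke^{tm_k+t^2v_k/2}\,E_Z\{q(Z+t\bar\beta_k)\,g_k(Z+t\bar\beta_k)\}.\tag{A.3}$$

*Part 1: the tail of the response.* Let $P$ be the projection on $V$ in Case I and on $W$ in Case II. Then $q(Z)=\|PZ\|^2-\operatorname{tr}P$ belongs to $\mathcal Q$. We claim that $P\bar\beta_k=0$ for all $k$.

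Consider first an index with $P\bar\beta_k\ne0$. Since $\log g_k$ is Lipschitz,

$$e^{-C\|Z\|}\le g_k(Z+t\bar\beta_k)/g_k(t\bar\beta_k)\le e^{C\|Z\|}.$$

As $t\to+\infty$, we have $g_k(t\bar\beta_k)\asymp e^{-\kappa_kt}$, where $\kappa_k=\max_l(\bar\alpha_l-\bar\alpha_k)^\top\bar\beta_k$. Also,

$$q(Z+t\bar\beta_k)=t^2\|P\bar\beta_k\|^2+2t\bar\beta_k^\top PZ+q(Z).$$

So the $k$th term of (A.3) is eventually positive, and of exact order $t^2e^{t(m_k-\kappa_k)+t^2v_k/2}$. If such indices exist, their terms sum to a quantity of exact order $t^2e^{p_1(t)}$, for a polynomial $p_1$.

Now consider an index with $P\bar\beta_k=0$. In Case I, $\bar\beta_k=0$, and in Case II, $\bar\beta_k\perp W$. In both cases the shift changes neither $q$ nor $g_k$, so the $k$th term is a constant times $e^{tm_k+t^2v_k/2}$. The sum of these terms either vanishes identically or has absolute value of exact order $e^{p_2(t)}$, for a polynomial $p_2$.

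The two sums can cancel only if $p_2(t)-p_1(t)=2\log t+O(1)$, which is impossible. This proves the claim. In Case I it gives $V=0$.

*Part 2: the exponent.* In Case II we now have $V\perp W$. Let $v\in V$, and let $q$ be a polynomial of degree at most $d$ in the variables $\bar\alpha_l^\top Z$. Wick products factor over independent variables, so $(v^\top Z)q\in\mathcal Q$. Differentiating (A.3) at $t=0$ gives

$$0=E\{Y(v^\top Z)q\mid u\}=\sum_k(v^\top\bar\beta_k)\,E(g_kq\mid u).$$

For fixed $u$, every polynomial of degree at most $d$ in the logits is such a $q$. Averaging over $u$ shows that $(v^\top\bar\beta_k)_k\in\mathcal N_d=\{0\}$. Thus $V=0$ in Case II as well.

*Part 3: the gate.* With $V=0$, the pairs $(m_k,v_k)=(\eta_k,\phi_k)$ are distinct. By (A.3) and (F1), $E(g_k\,\bar\alpha_l^\top Z\mid u)=0$ for all $k,l$. Take $l=k$, sum over $k$, and apply (A.1) conditionally on $u$:

$$\sum_{k<l}E(g_kg_l\mid u)\,\|\bar\alpha_k-\bar\alpha_l\|^2=0.$$

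Hence every $\bar\alpha_k$ equals $\bar\alpha_K=0$. ∎

The following version is uniform in $p$, in $\Sigma$ and in the dimension of the known subspace.

**Lemma 2.** *For every $\delta>0$ there are $c_0,R>0$ with the following property. Assume $\mathcal C_1$–$\mathcal C_3$, let $U\subset\mathbb R^p$ be a subspace, and let $Q$ be the projection on $U^\perp$. If $\|Q\Gamma\|\ge\delta$, there are an admissible tuple, $|t|\le R$, and $\xi\in U$ with $\|\xi\|\le R$, such that*

$$\big|E\{e^{\mathrm i(tY+\xi^\top x)}\,{:}(\gamma_1^\top Qx)\cdots(\gamma_j^\top Qx){:}\}\big|\ge c_0.$$

**Proof.** Otherwise there is a sequence of counterexamples with $R\to\infty$ and $c_0\to0$, all in the same Case. For each, let $x_U=(I-Q)x$ and define

$$u=E(\Gamma^\top x\mid x_U),\qquad u'=E(\Gamma^\top Qx\mid x_U),\qquad z=\Gamma^\top x-u=\Gamma^\top Qx-u'.$$

Then $z$ is independent of $(u,u')$. By $\mathcal C_1$, each coordinate of $u$ and $u'$ has the form $\xi^\top x$ with $\xi\in U$ and $\|\xi\|\le C$.

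Pass to a limit by (F2). The limiting type lies in $\mathcal G$, and $E\|z+u'\|^2\ge\delta^2/B$. Every admissible Wick product of the coordinates of $z+u'$ is orthogonal to $e^{\mathrm i(tY+\xi^\top u+\xi'^\top u')}$, for all $t,\xi,\xi'$.

Taking single coordinates with $t=0$ and $\xi=0$ gives $\operatorname{Cov}(u')\xi'=0$ for all $\xi'$, so $u'=0$. Write $z=\bar\Gamma^\top Z$. Lemma 1 gives $z=0$, a contradiction. ∎

### A.3. The population likelihood

Let $L(\theta)=E\log f(Y;x,\theta)$, with the expectation taken under $\theta_0$.

**Lemma 3.** *Assume $\mathcal C_1$ and $\theta_0\in\mathcal M(B)$. There are $\rho_0,c,C,c_2>0$, depending only on $B$, such that:*

*(a) $cI\preceq-\nabla^2L(\theta)\preceq CI$ whenever $\|\theta-\theta_0\|\le\rho_0$;*

*(b) every $\theta\in\mathcal M(2B)$ with $L(\theta_0)-L(\theta)\le c_2$ has $K$ experts and lies within $\rho_0$ of a relabelling of $\theta_0$.*

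**Proof.** When the variances are bounded below, the derivatives of $\log f$ in $(w,\eta,\phi)$ of orders one to three are bounded by a polynomial in $|y|+\|\eta\|$. A unit direction in the parameter space perturbs $(w,\eta,\phi)$ by a Gaussian vector $(\dot w,\dot\eta,\dot\phi)$ whose mean square norm lies in $[1/B,B]$. So the second and third derivatives of $L$ are bounded in operator norm near $\theta_0$. For (a), it remains to bound the Fisher information at $\theta_0$ from below.

If no such bound held, (F2) would give a limiting model and a non-zero perturbation whose score vanishes. Multiplying the score by $e^{ty}f$ and integrating in $y$ gives

$$\sum_kg_k\Big(\dot w_k-\sum_lg_l\dot w_l+t\dot\eta_k+\frac{t^2}2\dot\phi_k\Big)e^{t\eta_k+t^2\phi_k/2}=0.$$

By (F1), $\dot\eta=\dot\phi=0$ and every $\dot w_k$ equals $\dot w_K=0$. This is a contradiction.

If (b) failed for every $c_2$, (F2) would give two limiting models with equal conditional densities. By (F1), they have the same number of experts, and their triples $(g_k,\eta_k,\phi_k)$ agree almost surely up to a permutation. Some fixed permutation works with positive probability. Affine functions of a Gaussian vector that agree with positive probability agree almost surely. Under this relabelling, the differences of the logits, means and variances therefore tend to zero in $L^2$ along the sequence. By $\mathcal C_1$ the parameter distance tends to zero, a contradiction. ∎

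### A.4. Proof of Theorem 1

In each step we condition on the batches used earlier.

**Step 1.** Fix $\delta>0$, to be chosen in Step 2, and take $c_0,R$ from Lemma 2. The expectation in that lemma is $C$-Lipschitz in $(t,\xi)$. So a net of small constant mesh has the following property. Whenever $\|Q\Gamma\|\ge\delta$, some $T$ and some admissible tuple satisfy

$$|\langle M,\gamma_1\otimes\dots\otimes\gamma_j\rangle|\ge c_0/2.$$

For any tensor $A$, we have $E\langle H_j(Qx),A\rangle^2\le j!B^j\|A\|^2$. Since $|T|\le1$, it follows that $\|M\|\le C_1:=(D!B^D)^{1/2}$.

By Wick's formula, each entry of $M$ is a fixed polynomial in covariances of $Qx$ and in moments $E\{T\prod_l(Qx)_{i_l}\}$ of order at most $D$. Define $\widehat M$ by substituting median-of-means estimates. By (F3), $\|\widehat M-M\|_\infty\le C_2\lambda_n$ with probability $1-C/p$. On this event $M$ satisfies (3), so (3) is feasible. By (A.2), any solution obeys

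$$|\langle\widetilde M-M,\gamma_1\otimes\dots\otimes\gamma_j\rangle|\le3C_2B^D\lambda_n\sqrt N\le c_0/4.$$

This is the only place where $n\ge CN\log p$ is needed. The later steps use only $n\ge C(s+s_*)\log p$.

Let $(\sigma_i,e_i)$ be the singular values and left singular vectors of the reshaped $\widetilde M$, and put $c_1=c_0/(4B^{D-1})$. Then

$$\sum_i\sigma_i^2(e_i^\top\gamma_1)^2\ge c_1^2,\qquad\sum_i\sigma_i^2\le4C_1^2.$$

Singular values below $c_1/(2B)$ contribute at most $c_1^2/4$ to the first sum. So one of the retained vectors satisfies

$$(e^\top\gamma_1)^2\ge c_3:=3c_1^2/(16C_1^2).$$

The first constraint in (3) gives $e\perp U$. Passing to the child $U\oplus\mathbb Re$ therefore reduces $\|Q\Gamma\|^2$ by at least $c_3$.

At the root, $\|Q\Gamma\|^2\le B^2$. Hence a tree of depth $\lceil B^2/c_3\rceil$ contains a node with $\|Q\Gamma\|<\delta$. The dimensions of the nodes, the sizes of the nets and the numbers of retained vectors are all bounded by constants. So the tree has bounded size, and the total failure probability is at most $C/p$.

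**Step 2.** Project the true slopes on that node. For small $\delta$, the resulting parameter lies in $\mathcal M(2B)$, so some candidate is within $2\delta$ of $\theta_0$. By Lemma 3(a), we can fix $\delta$ so that this candidate has $L(\theta_0)-L(\theta)\le c_2/3$.

We have $|\log f|\le C(1+y^2+\|\eta\|^2)$, so the log-likelihoods are uniformly sub-exponential. If there are $\mathsf C$ candidates, all their average log-likelihoods are within $c_2/3$ of their means with probability at least

$$1-2\mathsf C e^{-cn}.\tag{A.4}$$

Here $\mathsf C$ is bounded. Lemma 3(b) now gives $\widehat K=K$ and, after relabelling, $\|\theta^{(0)}-\theta_0\|\le\rho_0$. This proves (i).

**Step 3.** By Lemma 3(a), there are a step size $\varsigma$ and $\kappa\in(0,1)$ such that

$$\|\theta+\varsigma\nabla L(\theta)-\theta_0\|\le\kappa\|\theta-\theta_0\|\qquad\text{when }\|\theta-\theta_0\|\le\rho_0.$$

The coordinates of the score are sub-exponential. So every block of $(\nabla l_i-\nabla L)(\theta^{(i-1)})$ has norm at most $\mu_i$, with probability $1-Cp^{-2}$.

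Let $q\le C(s+s_*)$ be the number of non-zero blocks of $\theta_0$. If all blocks of $z$ have norm at most $\mu$, then $\|\mathcal S_\mu(\theta_0+z)-\theta_0\|\le2\mu\sqrt q$. Since $\mathcal S_\mu$ is non-expansive,

$$\|\theta^{(i)}-\theta_0\|\le\kappa\|\theta^{(i-1)}-\theta_0\|+2\varsigma\mu_i\sqrt q.$$

Take $n_i=\lfloor(1-\kappa)\kappa^{J-i}n/5\rfloor$, where $J$ is the largest integer for which $n_1\ge C'(s+s_*)\log p$. For large $C'$, the last term is at most $(1-\kappa)\rho_0$, so all iterates stay in the ball. Maximality of $J$ gives $\kappa^J\le C\varepsilon_n^2$. Therefore

$$\|\widehat\theta-\theta_0\|\le\kappa^J\rho_0+C\varepsilon_n\sum_{i\le J}\kappa^{(J-i)/2}\le C\varepsilon_n.$$

Since $J\le C\log n\le Cp$, the failure probability is at most $C/p$. This proves (ii).

**Step 4.** Let $S$ be the set of non-zero rows of $\Gamma$. The argument has three parts.

*(a) Reduction to a linear model.* Let $\psi_0$ be the function $\psi$ with the true intercepts and variances. Put $\zeta=\Gamma^\top x$ and $H'=E\{\psi_0(Y,\zeta)\psi(Y,\widehat\zeta)^\top\}$. Gaussian integration by parts gives

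$$E\{x\,\psi(Y,\widehat\zeta)^\top\}=\Sigma(\Gamma H'-\widehat\Gamma H).$$

At $\widehat\theta=\theta_0$, both $H$ and $H'$ equal the intercept block of the Fisher information, whose eigenvalues are bounded below by Lemma 3. Both matrices are Lipschitz in $\widehat\theta$, and $\|\widehat H-H\|\le C\lambda_n$ by (F3). So $G^\dagger=\Gamma H'\widehat H^{-1}$ satisfies

$$\|G^\dagger_j-\Gamma_j\|\le C\varepsilon_n\|\Gamma_j\|.\tag{A.5}$$

Let $e^\top$ be a generic row of $\mathbf E=\widetilde Y-XG^\dagger$. It is sub-Gaussian, it is a function of $(Y,\zeta,\widehat\zeta)$, and

$$\|E(xe^\top)\|=\|\Sigma\widehat\Gamma(I-H\widehat H^{-1})\|\le C\lambda_n.\tag{A.6}$$

*(b) The oracle fit.* Let $G^\circ$ be the least-squares fit of $\widetilde Y$ on the features in $S$, with zero rows elsewhere. We claim that, with probability $1-C/p$,

$$\max_j\|G_j^\circ-G^\dagger_j\|\le C\lambda_n,\qquad\max_j\|X_j^\top(\widetilde Y-XG^\circ)\|/n\le C\lambda_n.\tag{A.7}$$

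Fix $j$, and let $\mathcal H\subset L^2$ be spanned by the $x_i$ with $i\in S\cup\{j\}$. There is $x_j^\dagger\in\mathcal H$, of variance at most $B$, such that the coefficient of $x_j$ in any $z\in\mathcal H$ is $E(zx_j^\dagger)$. Let $v$ be an orthonormal basis of the span of $x_j^\dagger$ and the projections of $\zeta,\widehat\zeta$ on $\mathcal H$. It has at most $2m+1$ elements. Complete it to an orthonormal basis $(v,v')$ of $\mathcal H$. Then $v'$ is independent of $(v,e)$.

Let $\mathbf V,\mathbf V'$ be the sample matrices of $v,v'$. In the regression of $\mathbf E$ on both, the coefficient of $v$ is

$$(\mathbf V^\top\Pi\mathbf V)^{-1}\mathbf V^\top\Pi\mathbf E,$$

where $\Pi$ projects on the orthogonal complement of the columns of $\mathbf V'$. This is a uniformly random projection of rank $n'\ge n/2$, independent of $(\mathbf V,\mathbf E)$. For fixed $a,b\in\mathbb R^n$, concentration of the beta distribution and polarization give

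$$|a^\top\Pi b-(n'/n)a^\top b|\le C\lambda_n\|a\|\|b\|$$

with probability $1-Cp^{-2}$. With the same probability, (F3) and (A.6) give

$$\mathbf V^\top\mathbf V/n=I+O(\lambda_n),\qquad\mathbf V^\top\mathbf E/n=O(\lambda_n),\qquad\|\mathbf E\|^2\le Cn.$$

So the coefficient of $v$, and hence that of $x_j$, is $O(\lambda_n)$.

For $j\in S$ this proves the first bound in (A.7), and the second is trivial. For $j\notin S$, the vector $X_j^\top(\widetilde Y-XG^\circ)/n$ equals this coefficient times $\|(I-P_S)X_j\|^2/n\le C$, where $P_S$ projects on the columns indexed by $S$. A union bound over $j$ proves (A.7).

*(c) The iteration reaches the oracle fit.* This part follows Zhang (2013). Put $\lambda=C_4\lambda_n$ and $\tau=C_5\lambda_n$, with $\lambda$ at least twice the second bound in (A.7). By (6), (A.5) and (A.7), we have $\|G_j^\circ\|\ge2\tau$ on $S$.

Let $\mathcal E_i$ be the symmetric difference of $F_i$ and $S$. Suppose that $|\mathcal E_i|\le|S|$, as holds for $i=0$. Put $\Xi=G^{(i+1)}-G^\circ$. Comparing the criterion in (5) at these two points gives

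$$\frac{\|X\Xi\|^2}{2n}+\frac\lambda2\sum_{j\notin S\cup F_i}\|\Xi_j\|\le\lambda\sum_{j\in\mathcal E_i}\|\Xi_j\|.\tag{A.8}$$

In particular, $\sum_j\|\Xi_j\|\le3\sqrt{2|S|}\,\|\Xi\|$.

Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn}$,

$$\|Xz\|/\sqrt n\ge\tfrac14\|\Sigma^{1/2}z\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\log p/n}\,\|z\|_1\qquad\text{for all }z.$$

Apply this to the column of $\Xi$ with the largest norm. Since $\varepsilon_n$ is small, we get $\|X\Xi\|^2/(2n)\ge c_4\|\Xi\|^2$. Then (A.8) gives $\|\Xi\|\le\lambda|\mathcal E_i|^{1/2}/c_4$.

Every $j\in\mathcal E_{i+1}$ has $\|\Xi_j\|\ge\tau$. Taking $C_5=2C_4/c_4$ therefore gives $|\mathcal E_{i+1}|\le|\mathcal E_i|/4$. So $\mathcal E_i$ is empty before the last iteration, and $\widehat G=G^\circ$.

Finally, (A.5) and (A.7) give $\|\widehat G_j-\Gamma_j\|\le C(\lambda_n+\varepsilon_n\|\Gamma_j\|)$. Because $\varepsilon_n$ is small, $\lambda_n+\varepsilon_n\|\widehat G_j\|$ is within a factor two of $\lambda_n+\varepsilon_n\|\Gamma_j\|$. Choosing $C_6$ large, and then the constant in (6) larger, proves (iii).

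The method solves a bounded number of problems (3), each in at most $p^D$ variables, and $O(\log p)$ problems (5). The other operations are also polynomial in $(n,p)$. ∎

### A.5. Proof of Theorem 2

(i) One of the listed subspaces contains all the slopes. The number of candidates satisfies $\log\mathsf C\le C(s+s_*)\log p$. So (A.4) is still at least $1-C/p$, and Steps 2–4 go through unchanged.

(ii) Give the experts intercepts $1,\dots,K$ and unit variances. Let $\beta_1=v$, with all other expert slopes zero. Let the gate use $Z=(v'^\top x,x_2,\dots,x_r)$.

Put $k=\max(s-1,s_*-r)\ge c(s+s_*)$. By the sparse Varshamov–Gilbert bound, there are $\exp(ck\log p)$ unit vectors $z$ that are $k$-sparse, supported outside $\{1,\dots,r\}$, and at mutual distance at least $c$. If $k=s-1$, take $v=\sqrt{1-\delta^2}\,e_1+\delta z$ and $v'=e_1$. Otherwise exchange the roles of $v$ and $v'$.

These models lie in $\Theta(\mathfrak g)$. They are $c\delta$-separated, and their intercepts fix the labelling. By Lemma 3(a), their pairwise Kullback–Leibler divergences for $n$ observations are at most $Cn\delta^2$. Fano's inequality with $\delta=c\min(1,\varepsilon_n)$ gives the result. ∎

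### A.6. Proof of Theorem 3

**The prior.** If $d<\infty$, let $I=\{1,\dots,K\}$ and choose $b\in\mathcal N_{d-1}$ with distinct entries. If $d=\infty$, let $I=\{k,l\}$ with $\omega_k=\omega_l$, and choose non-zero $b_k,b_l$ with $b_kg_k+b_lg_l=0$. In both cases, scale so that $\max_{k\in I}|b_k|=1/2$.

Take $r+1$ disjoint blocks of $p'=\lfloor p/(r+1)\rfloor$ coordinates, numbered $0,\dots,r$. Let $S_0$ be a uniformly random $s$-subset of block $0$, and put $v=s^{-1/2}\mathbf 1_{S_0}$. For $1\le i\le r$, let $S_i$ be a subset of block $i$ of size $s_1=\min(s,\lfloor s_*/r\rfloor)$. These subsets are independent and uniform if $d<\infty$, and fixed if $d=\infty$.

The gate uses $Z_i=s_1^{-1/2}\sum_{j\in S_i}x_j$. The experts are

$$N(b_kv^\top x,\ 1-b_k^2)\quad(k\in I),\qquad N(k,1)\quad(k\notin I).$$

These models lie in $\Theta(\mathfrak g)$, and $\bigcup_kA_k=S_0$. Let $P_0$, with conditional density $f_0$, be obtained by replacing each expert in $I$ by $N(0,1)$. It does not depend on the random subsets. Merging those experts makes it an MOE with fewer than $K$ experts.

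**Correlations of likelihood ratios.** Let $\varphi$ be the standard normal density, and $\mathsf h_j$ the orthonormal Hermite polynomials. Put $G_j(Z)=\sum_{k\in I}b_k^jg_k$. Mehler's formula states that

$$h(y;bz,1-b^2)=\varphi(y)\sum_{j\ge0}b^j\,\mathsf h_j(y)\mathsf h_j(z).$$

So the likelihood ratio $\Lambda_\theta=dP_\theta/dP_0$ of one observation satisfies

$$\Lambda_\theta-1=\frac{\varphi(y)}{f_0(y\mid x)}\sum_{j\ge1}\mathsf h_j(y)\,\mathsf h_j(v^\top x)\,G_j(Z).$$

For independent $\theta,\theta'\sim\pi$, put $\chi=E_0(\Lambda_\theta-1)(\Lambda_{\theta'}-1)$, $\rho=|S_0\cap S_0'|/s$ and $\rho_i=|S_i\cap S_i'|/s_1$. Under $P_0$, block $0$ is independent of everything else.

If $d<\infty$, then $f_0=\varphi$ and

$$\chi=\sum_{j\ge1}\rho^jE\{G_j(Z)G_j(Z')\}.$$

Each expectation equals $\sum_\mu\widehat G_j(\mu)^2\prod_i\rho_i^{\mu_i}$, where the $\widehat G_j(\mu)$ are the Hermite coefficients of $G_j$. We have $|G_j|\le2^{-j}$, and $G_1$ has no coefficient of degree below $d$. Hence

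$$0\le\chi\le\tfrac14\big(\rho\max_i\rho_i^d+\rho^2\big).$$

If $d=\infty$, then $G_1=0$ and $Z=Z'$. With $g_I=\sum_{k\in I}g_k$, we have $f_0\ge g_I\varphi$ and $G_j^2\le4^{-j}g_I$. Hence $0\le\chi\le\sum_{j\ge2}(\rho/4)^j\le\rho^2$.

Let $O$ be the largest overlap $|S_i\cap S_i'|$ among the random subsets. When $d<\infty$, we have $s_1^d\ge c\min(s,s_*^d)$. So in both cases, for large $p$ and all integers $t\ge1$,

$$0\le\chi\le\min(1,\ CO^D/N_0),\qquad\Pr(O\ge t)\le(r+1)(s^2/p')^t\le p^{-\nu t}.\tag{A.9}$$

**Part (i).** We use the averaging argument of Feldman et al. (2017). Answer each query $q$ by $E_0q$ whenever this is valid, and by $E_\theta q$ otherwise.

Suppose $E_0q$ is invalid for $\theta$, and put $a=|E_\theta q-E_0q|$. Then $a>1/n$ and $na^2>E_\theta q\,(1-E_\theta q)$, so

$$0<\operatorname{Var}_0q\le E_0q\,(1-E_0q)\le E_\theta q\,(1-E_\theta q)+a\le2na^2.$$

Let $\mathcal B$ be the set of such $\theta$ for which $E_\theta q-E_0q$ has a given sign. Apply the Cauchy–Schwarz inequality to $q-E_0q$ and $\int_{\mathcal B}(\Lambda_\theta-1)\,d\pi$. With (A.9), this gives

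$$\frac{\pi(\mathcal B)^2}{2n}\le\iint_{\mathcal B\times\mathcal B}\chi\,d\pi\,d\pi\le\pi(\mathcal B)^2\frac{Ct^D}{N_0}+p^{-\nu t}.$$

For $n\le cN_0/t^D$, we obtain

$$\pi(\mathcal B)^2\le4np^{-\nu t}\le p^{1-\nu t}\le p^{-3\nu t/4}.$$

Fix the internal randomness of the algorithm, and run it on the answers $E_0q$. These answers are all valid outside a set of prior mass at most $2p^{\nu t/4-3\nu t/8}=o(1)$. The output of this run does not depend on $\theta$. It therefore meets $S_0$ with probability at most $\sqrt p\,s/p'=o(1)$.

**Part (ii).** We use the sample-wise expansion of Brennan et al. (2021). Each monomial of $F$ involves at most $\Delta$ observations. In the expansion of $\prod_{i\le n}\{1+(\Lambda_\theta(x_i,Y_i)-1)\}$, the terms are mutually orthogonal under $P_0$, and those involving more than $\Delta$ observations are orthogonal to $F$. By the Cauchy–Schwarz inequality,

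$$|E_{\theta\sim\pi}E_\theta F-E_0F|^2\le\operatorname{Var}_0F\ \sum_{k=1}^\Delta\binom nkE\chi^k.$$

We have $O^{Dk}\le(Dk)^{Dk}e^O\mathbf 1\{O\ge1\}$, and (A.9) gives $E(e^O\mathbf 1\{O\ge1\})\le Cp^{-\nu}$. The sum is therefore at most

$$Cp^{-\nu}\sum_{k\ge1}\frac1{k!}\Big\{\frac{Cn(D\Delta)^D}{N_0}\Big\}^k.$$

This is at most $Cp^{-\nu}$ when $n\le cN_0/\Delta^D$. ∎
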